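\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\McF}{\mathrm{McF}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{\textsc{Quenched versus Annealed Demand in a Market with Externality: a Comparison Theorem for Symmetric Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Customers on a network decide whether to buy a good, and each purchase encourages the buyer's neighbours. In the Thurstone model their tastes are redrawn at every decision, which for logistic tastes gives an Ising model at positive temperature. In the McFadden model tastes are drawn once, which gives a random field Ising model (RFIM) at zero temperature.

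We prove an inequality between the two, on every finite network with symmetric non-negative weights. If the fixed tastes are independent and no more concentrated than the logistic law, then the mean response of a McFadden customer to a price cut is at most the corresponding magnetisation of the pure Ising model, at exactly the Thurstone temperature. This holds for the ground state, for both extremal Nash equilibria, and along the myopic dynamics.

When tastes are logistic, all agents receive the same total influence and the ground state is selected, the two demand curves cross exactly once. On regular networks, at fixed total influence and taste dispersion, they merge if and only if the degree diverges. A single threshold in the production cost then decides which population a monopolist prefers.

On $\Z^d$ with logistic tastes, the RFIM has almost surely a unique ground state, and a hysteresis loop without jumps, up to and including the critical coupling of the pure model.
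\end{abstract}

\section{Introduction}
\label{sec.intro}

Nadal, Phan, Gordon and Vannimenus~\cite{NPGV} study a monopolist whose customers influence one another, under two readings of the random part of the idiosyncratic willingness to pay (IWP). In the Thurstone (TP) model it fluctuates in time, and the disorder is \emph{annealed}. In the McFadden (McF) model it is a permanent trait of each customer, and the disorder is \emph{quenched}. They observe that the two readings give the same equilibria in a large, fully connected market, and state that elsewhere the equilibria generally differ. Their analysis and its sequel~\cite{GNPS} treat the fully connected case. This leaves open how the two demands are related on other networks.

We show that there is a general relation, and that it is an inequality: on a symmetric network, a price cut moves the quenched demand by no more than a cut of the same size can move the annealed one (Theorem~\ref{th.main}). In physical terms, independent logistic random fields limit the response of a ferromagnet at least as well as thermal noise with the same law. There is no loss in the constants, no assumption of weak coupling, and no condition on degrees or loops. Upper bounds on the magnetisation of the pure Ising model therefore pass to the zero temperature RFIM, in and out of equilibrium.

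The closest earlier result is the inequality of Ding, Song and Sun~\cite{DSS} (see also~\cite{ABBD,Ho}). It bounds the response of an Ising model in arbitrary fields by that of the pure model at the \emph{same} temperature. It thus draws on the thermal noise only, and gives no decay at zero temperature. There, the general tool has been a comparison with independent percolation~\cite{CJN,AP,HLPRW,DYZ}, which needs a much stronger disorder (see section~\ref{sec.dynamic}). Ground states in logistic fields are also used as a substitute for Gibbs samples~\cite{PY}, and Hazan and Jaakkola~\cite{HJ} showed that their mean optimal value bounds the logarithm of the partition function from above. Our inequality compares the magnetisations, which are the derivatives of these two quantities.

Section~\ref{sec.models} defines the models. Sections~\ref{sec.demand} and~\ref{sec.supply} deal with demand and supply, and section~\ref{sec.dynamic} with avalanches and phase transitions on lattices. The two theorems are proved in the Appendix.

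\section{Two models of discrete choice on a network}
\label{sec.models}

Let $\Omega$ be a set of $N$ agents, with choices $\omega_i\in\{0,1\}$. A \emph{network} is a family of weights $J_{ik}=J_{ki}\ge0$ with $J_{ii}=0$. We write $J(i,S)=\sum_{k\in S}J_{ik}$. At price $P$, an agent with IWP $H_i$ buys when
\begin{equation}
\label{eq.choice}
H_i+\sum_k J_{ik}\,\omega_k-P>0 .
\end{equation}
The network is \emph{balanced} if $J(i,\Omega)$ has the same value $J$ for all $i$. An example is a regular graph of degree $n$ with weights $J/n$, as in~\cite{NPGV}. The logistic law with parameter $\beta>0$ has distribution function $F(z)=1/(1+e^{-\beta z})$.

\subsection{Fluctuating \emph{versus} fixed tastes}

Put $K_{ik}=\beta J_{ik}/4$. For $b\in\R^\Omega$, let $\langle\cdot\rangle_b$ be the average over spins $s\in\{\pm1\}^\Omega$ with weight proportional to
\begin{equation}
\label{eq.ising}
\exp\Big(\sum_{i<k}K_{ik}s_is_k+\sum_i b_is_i\Big),
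\qquad\text{and let}\quad m_o(b)=\langle s_o\rangle_b .
\end{equation}
A scalar in place of a vector stands for the constant vector.

In the TP model $H_i=H+\epsilon_i(t)$. At each step one agent, picked uniformly at random, draws a new logistic $\epsilon_i(t)$ and applies (\ref{eq.choice}). In the variables $s_i=2\omega_i-1$ this is the heat bath dynamics for (\ref{eq.ising}), with $b_i=\frac\beta2\big(H-P+\frac12J(i,\Omega)\big)$. On a balanced network the field vanishes at the \emph{neutral price} $P_n=H+J/2$, and the stationary fraction of buyers is
\begin{equation}
\label{eq.etaTP}
\eta^{\TP}(P)=\frac1N\sum_o\frac{1+m_o(b)}2,\qquad b=\frac\beta2\,(P_n-P).
\end{equation}

In the McF model $H_i=H+\theta_i$, where the $\theta_i$ are independent and never change. The outcome depends on the \emph{net values} $a_i=H+\theta_i-P$.

\subsection{Static \emph{versus} dynamic selection}

For given net values, (\ref{eq.choice}) may have many fixed points, or Nash equilibria, so one has to say how the outcome is selected. A \emph{rule} is a measurable map $\Phi:\R^\Omega\to[0,1]^\Omega$, where $\Phi_o(a)$ is the probability that agent $o$ buys. We call it \emph{admissible} if, for every $S\subset\Omega$ and all $a,a'$,
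\begin{equation}
\label{eq.adm}
a'_i\ge a_i+J(i,S)\ \text{ for all } i\notin S
\quad\Longrightarrow\quad
\Phi_o(a')\ge\Phi_o(a)\ \text{ for all } o\notin S .
\end{equation}
In words, if everyone outside a group is compensated for the whole influence of that group, then no change of tastes inside the group can discourage them. Taking $S=\emptyset$ shows that an admissible rule is non-decreasing. The following rules are admissible (Appendix~A.1).
\begin{itemize}
\item[(i)] \emph{Myopic dynamics}, observed at any fixed time. At step $t$ some set of agents revise, and such an agent buys when $a_i+e_i(t)+\sum_kJ_{ik}\omega_k(t-1)>0$. The initial state, the revising sets and the terms $e_i(t)$ may have any joint law that does not depend on $a$. The $e_i(t)$ can represent a price schedule or additional noise.
\item[(ii)] The \emph{smallest} Nash equilibrium, and the \emph{largest} (Pareto dominant) one.
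\item[(iii)] The \emph{ground state}, that is, the maximiser of the potential
\[
U_a(\omega)=\sum_ia_i\omega_i+\sum_{i<k}J_{ik}\omega_i\omega_k ,
\]
with ties resolved in favour of the most buyers. In the absence of ties, this is the equilibrium selected by a vanishing logistic noise~\cite{Blume}.
\item[(iv)] The Gibbs measure proportional to $\exp(U_a/T)$, that is, the RFIM at any temperature $T>0$.
\end{itemize}
The demand under the rule $\Phi$ is $\eta^\Phi(P)=\frac1N\sum_o\E\,\Phi_o(H+\theta-P)$. We write $\eta^{\McF}$ for the demand under the ground state rule when the $\theta_i$ have law $F$.

\section{Aggregate demand}
\label{sec.demand}

\subsection{Response to a price cut}

The largest probability that the logistic law gives to an interval of length $x$ is $F(x/2)-F(-x/2)=\tanh(\beta x/4)$. This is the only property of the fixed tastes that the main result uses.

\begin{theorem}
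\label{th.main}
Consider any finite network and any discounts $\delta_i\ge0$. Let the net values $a_i$ be independent, with
\begin{equation}
\label{eq.conc}
\Prob(z<a_i\le z+x)\le\tanh(\beta x/4)
\end{equation}
for all $z\in\R$ and $0\le x\le\delta_i+J(i,\Omega)$. Then, for every admissible rule $\Phi$ and every agent $o$,
\begin{equation}
\label{eq.main}
0\le \E\,\Phi_o(a+\delta)-\E\,\Phi_o(a)\le m_o(\beta\delta/4).
\end{equation}
\end{theorem}

The $a_i$ need not be centred, symmetric or identically distributed. Condition (\ref{eq.conc}) holds for logistic variables of parameter $\beta$ with arbitrary means. It also holds for $x\le X$ whenever the densities are at most $X^{-1}\tanh(\beta X/4)$, which covers sufficiently wide Gaussian or uniform laws.

For a balanced network and a uniform discount, (\ref{eq.etaTP}) turns the theorem into
\begin{equation}
\label{eq.agg}
\eta^\Phi(P-\delta)-\eta^\Phi(P)\ \le\ \eta^{\TP}(P_n-\delta/2)-\eta^{\TP}(P_n+\delta/2)
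\qquad\text{for all }P .
\end{equation}
The hypothesis (\ref{eq.conc}) is this same statement for an isolated customer. The theorem says that it survives social influence of any strength.

The proof passes through a third model, the threshold cascade of Granovetter~\cite{Granovetter,KKT}. A coupling of the two markets, with and without the discount, confines the gain in sales to the agents reached by a cascade. A differential inequality then shows that the cascade reaches $o$ with probability at most $m_o$.

\subsection{Crossing of the demand curves}

Under the ground state rule the two demand curves can be compared price by price. Their distance is governed by
\[
q=\frac1N\sum_{i,k}J_{ik}^2 ,
\]
which equals $J^2/n$ on a regular graph of degree $n$.

\begin{theorem}
\label{th.cross}
On any balanced network with $J>0$, both $\eta^{\TP}$ and $\eta^{\McF}$ equal $1/2$ at $P_n$, and the following hold.
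\begin{itemize}
\item[(a)] For $P\ne P_n$ there is a $c>0$, depending only on $\beta J$ and $\beta|P-P_n|$, such that
\begin{align*}
\eta^{\TP}(P)&\ge\eta^{\McF}(P)+c\,\beta^2q &&\text{if } P<P_n,\\
\eta^{\McF}(P)&\ge\eta^{\TP}(P)+c\,\beta^2q &&\text{if } P>P_n .
\end{align*}
\item[(b)] $\displaystyle\int_\R\big|\eta^{\TP}(P)-\eta^{\McF}(P)\big|\,dP\le\sqrt q$.
\end{itemize}
\end{theorem}

Thus fluctuating tastes always amplify the expected majority, whether it buys or abstains. At fixed $\beta$ and $J$, the area between the curves tends to zero along a sequence of balanced networks if and only if $q\to0$. For regular graphs this means $n\to\infty$. Complete connectivity is therefore not needed for the two curves to agree, while on a graph of bounded degree they stay apart however large the market.

Part (b) also shows that (\ref{eq.agg}) is sharp. For the ground state and cuts centred on $P_n$, the difference between its two sides, integrated over $\delta>0$, is at most $2\sqrt q$. The condition $q\to0$ is the one under which Basak and Mukherjee~\cite{BM} justified the mean field free energy of the Ising model.

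\section{Supply side}
\label{sec.supply}

A monopolist with unit cost $C$ earns, per agent,
\[
\Pi^{\TP}(C)=\max_P\,(P-C)\,\eta^{\TP}(P)
\qquad\text{or}\qquad
\Pi^{\McF}(C)=\max_P\,(P-C)\,\eta^{\McF}(P).
\]
Both maxima exist and are positive, since the demands are continuous, positive and at most $F(H+J-P)$. As found in~\cite{NPGV}, the profit may have several local maxima, so the optimal price can jump. The two optimal profits can nevertheless be ordered.

\begin{corollary}
\label{cor.profit}
On any balanced network with $J>0$ there is a cost $C^*<P_n$ with the following properties. If $C\le C^*$, then $\Pi^{\TP}\ge\Pi^{\McF}$, and some optimal TP price sells to at least half of the market. If $C\ge C^*$, then $\Pi^{\McF}\ge\Pi^{\TP}$, and some optimal McF price sells to at most half.
\end{corollary}

\begin{proof}
Let
\[
\Pi_+(C)=\max_{P\le P_n}(P-C)\,\eta^{\TP}(P),\qquad
\Pi_-(C)=\max_{P\ge P_n}(P-C)\,\eta^{\McF}(P).
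\]
By Theorem~\ref{th.cross}(a), $\max(\Pi^{\TP},\Pi^{\McF})=\max(\Pi_+,\Pi_-)$. The demand is at least $1/2$ in $\Pi_+$ and at most $1/2$ in $\Pi_-$. Hence $\Pi_++C/2$ is non-increasing in $C$ and $\Pi_-+C/2$ is non-decreasing, so the continuous function $\Pi_+-\Pi_-$ is non-increasing. It is negative at $C=P_n$. It is positive for very negative $C$, since $\Pi_+/|C|\to1$ and $\Pi_-/|C|\to1/2$. Any of its zeros can be taken as $C^*$.
\end{proof}

Theorem~\ref{th.cross}(a) says that fixing the tastes \emph{rotates} the demand curve, in the sense of Johnson and Myatt~\cite{JM}, and the corollary is an instance of their opposition between mass and niche markets. In their work the rotation comes from a change in the dispersion of valuations. Here the law of the IWP is unchanged, and only its persistence differs.

\section{Dynamic features and phase transitions}
\label{sec.dynamic}

Now place the agents on $\Z^d$, $d\ge2$, with weight $J/(2d)$ between nearest neighbours, so that the Ising coupling is $K=\beta J/(8d)$. Let $K_c$ be its critical value. Let $m(b)$ be the infinite volume magnetisation in a field $b>0$, let $m^*=m(0^+)$, and let $\chi=\sum_x\langle s_0s_x\rangle$ be the zero field susceptibility. Let $m_L$ be the zero field magnetisation at the centre of the box $\Lambda_L=\{-L,\dots,L\}^d$ with plus boundary conditions. The TP demand jumps by $m^*$ at $P_n$. We use the following known facts.
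\begin{itemize}
\item Magnetisations and two-point functions in a box with free boundary conditions and a field $b\ge0$ are at most their infinite volume values. Moreover $m_L\downarrow m^*$, and $K_c\ge1/(2d)$ (see~\cite{FV}).
\item $m^*=0$ for $K\le K_c$ \cite{Yang,ADS}.
\item For $K<K_c$, the sequence $m_L$ decays exponentially and $\chi<\infty$ \cite{ABF,DCT}, and $m(b)\le\chi b$ \cite{GHS}.
\end{itemize}

When the price is lowered slowly from $+\infty$, myopic customers follow the smallest equilibrium. When it is raised from $-\infty$ they follow the largest. The resulting fractions of buyers, $\eta_-(P)$ and $\eta_+(P)$, are the two branches of the hysteresis loop~\cite{Sethna}. A jump in a branch is a macroscopic avalanche.

\begin{corollary}
\label{cor.lattice}
Let the $\theta_i$ be i.i.d.\ and satisfy (\ref{eq.conc}) for $0\le x\le X$, where $X>J$. (For the logistic law $X$ is arbitrary.) Fix $P$ and $0<\delta\le X-J$.
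\begin{itemize}
\item[(a)] $0\le\eta_\pm(P-\delta)-\eta_\pm(P)\le m(\beta\delta/4)$. Hence no jump of the hysteresis loop exceeds the jump $m^*$ of the TP demand. Both branches are continuous for $K\le K_c$, and Lipschitz with constant $\beta\chi/4$ for $K<K_c$.
\item[(b)] In any box and under any admissible rule, a discount $\delta$ offered to a single agent adds at most $\chi\tanh(\beta\delta/4)$ buyers on average.
\item[(c)] The ground states of $\Lambda_L$ surrounded by buyers and by non-buyers differ at the origin with probability at most $m_L$. This is exponentially small in $L$ for $K<K_c$. For $K\le K_c$ the infinite volume ground state is almost surely unique. The same bound on the mean boundary influence, and the same uniqueness, hold for the Gibbs states of the RFIM at each temperature $T>0$.
\end{itemize}
\end{corollary}

\begin{proof}
A box $\Lambda$ surrounded by non-buyers is a finite network. Surrounding it by buyers adds $J(i,\Lambda^c)$ to $a_i$, which preserves (\ref{eq.conc}).

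(a) As $L$ grows, the smallest equilibrium of $\Lambda_L$ surrounded by non-buyers increases, and it stays below every equilibrium of $\Z^d$. Its limit is an equilibrium because each agent has finitely many neighbours, so it is the smallest one. In the same way, the largest equilibrium of $\Lambda_L$ surrounded by buyers decreases to the largest one of $\Z^d$. Apply Theorem~\ref{th.main} at the origin of $\Lambda_L$ and let $L\to\infty$.

(b) If the field $b$ vanishes except at $v$, then $m_o(b)=\langle s_os_v\rangle_0\tanh b_v$. Sum (\ref{eq.main}) over $o$.

(c) Apply Theorem~\ref{th.main} to rule (iii) or (iv) with $\delta_i=J(i,\Lambda_L^c)$. The field $\beta\delta_i/4$ is exactly the one produced by plus boundary conditions, so the bound is $m_L$. By monotonicity, every other boundary condition gives a state between these two. Uniqueness follows when $m_L\to0$.
\end{proof}

The percolation argument, in its usual form (see~\cite{CJN} and \cite[Appendix~A]{AP}), asks that the agents with $-J<a_i\le0$, whose choice depends on their neighbours, be subcritical for site percolation. For logistic tastes at the neutral price this reads $\tanh(\beta J/4)<p_c(\Z^d)$. It confines $\beta J$ to an interval of length of order $1/d$. The condition $K\le K_c$ reads $\beta J\le8dK_c$, and in every dimension it contains the whole range $\beta J\le4$ in which the mean field demand of~\cite{NPGV} is single valued. For $d=3$, the numerical values $p_c\approx0.312$ and $K_c\approx0.2217$ give the limits $\beta J\approx1.29$ and $\beta J\approx5.32$ respectively.

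The converse of (c) is false. In $d=2$ the equilibrium transition is rounded by a random field however weak~\cite{AW}, although the pure model orders for $K>K_c$.

\section{Conclusion}

On symmetric networks with positive externalities, the Thurstone model bounds the response of the McFadden model with the same logistic law, for every admissible way of selecting the outcome. The agreement noted in~\cite{NPGV} for the fully connected market appears as a limiting case of equality. On balanced networks of finite connectivity, and for the ground state, the difference has a definite sign on each side of the neutral price, and this sign orders the seller's profits.

Two questions are not settled here. The first is where the monopolist's own first order transition lies on a given network. It depends on the curvature of the demand, which our inequality does not control. The second concerns tastes with both a fixed and a fluctuating part. Theorem~\ref{th.main} then uses the dispersion of the fixed part only, and~\cite{DSS} that of the fluctuating part only. We do not know whether (\ref{eq.main}) holds when only the sum of the two parts is logistic with parameter $\beta$.

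\section*{Appendix: Proofs}

\subsection*{A.1\quad Admissible rules}

Let $a,a',S$ satisfy the premise of (\ref{eq.adm}).

For rule (i), run the two dynamics $\omega$ and $\omega'$ with the same initial state, revising sets and terms $e_i(t)$. If $\omega_k\le\omega'_k$ for all $k\notin S$ at some time, then for $i\notin S$
\[
a_i+\sum_kJ_{ik}\omega_k\le a_i+J(i,S)+\sum_kJ_{ik}\omega'_k\le a'_i+\sum_kJ_{ik}\omega'_k ,
\]
so the order outside $S$ persists at the next step. The rules (ii) are obtained after $N$ synchronous steps, starting from no buyers or from all buyers. Rule (iv) is the long time limit of (i) with random sequential updates and independent logistic $e_i(t)$ of parameter $1/T$, and (\ref{eq.adm}) is preserved by limits.

For rule (iii), let $G$ and $G'$ be the sets of buyers for $a$ and $a'$, and let $E=G\setminus(G'\cup S)$. Let $j(E)$ be the total weight of the links inside $E$. Since $G\setminus E\subset G'\cup S$,
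\begin{align*}
U_{a'}(G'\cup E)-U_{a'}(G')&=j(E)+\sum_{i\in E}\big(a'_i+J(i,G')\big)\\
&\ge j(E)+\sum_{i\in E}\big(a_i+J(i,G\setminus E)\big)=U_a(G)-U_a(G\setminus E)\ge0 .
\end{align*}
As $G'$ is a maximiser with the most buyers, $E$ is empty. The case $a=a'$, $S=\emptyset$ shows that this maximiser is unique.

\subsection*{A.2\quad From the quenched market to a cascade}

A \emph{threshold model} consists of a finite set $V$, non-decreasing functions $f_i:2^V\to[0,1]$, and independent variables $W_i$ uniform on $(0,1)$, for $i\in V$. We allow $f_i(\emptyset)>0$. A set $S$ is \emph{closed} if $W_i>f_i(S)$ for all $i\notin S$. The set $V$ is closed, and so is any intersection of closed sets. Hence every $R\subset V$ lies in a smallest closed set $A^R$. It is reached by the \emph{cascade} which starts from $R$ and repeatedly adds to the current set $S$ the agents with $W_i\le f_i(S)$. We write $A=A^\emptyset$, $A^v=A^{\{v\}}$ and $A^{vw}=A^{\{v,w\}}$.

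The event $\{A^R=S\}$ says that the cascade confined to $S$ fills $S$, which depends only on $(W_i)_{i\in S}$, and that $W_i>f_i(S)$ for all $i\notin S$. So, given $A^R$ and the $W_i$ inside it, the remaining $W_i$ are independent and uniform on $(f_i(A^R),1)$. Reflect each of them in its interval:
\begin{equation}
\label{eq.reflect}
\widetilde W^R_i=
\begin{cases}
W_i, & i\in A^R,\\
1+f_i(A^R)-W_i, & i\notin A^R .
\end{cases}
\end{equation}
Then $\widetilde W^R$ has the same law as $W$, and it produces the same set $A^R$. This is the ``antisense'' coupling of Mossel and Roch~\cite{MR}.

For $b\in[0,\infty)^\Omega$, let $p_o(b)=\Prob(o\in A)$ in the threshold model on $\Omega$ with
\begin{equation}
\label{eq.f}
f_i(S)=\tanh\big(b_i+K(i,S)\big),\qquad K(i,S)=\sum_{k\in S}K_{ik}.
\end{equation}

\begin{lemma}
\label{lem.couple}
Under the hypotheses of Theorem~\ref{th.main}, $\ \E\,\Phi_o(a+\delta)-\E\,\Phi_o(a)\le p_o(\beta\delta/4)$.
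\end{lemma}

\begin{proof}
Let $Q_i(u)=\inf\{z:\Prob(a_i\le z)\ge u\}$ be the quantile function of $a_i$. For $0\le x\le\delta_i+J(i,\Omega)$ we have
\begin{equation}
\label{eq.quantile}
Q_i\big(u+\tanh(\beta x/4)\big)\ge Q_i(u)+x
\end{equation}
whenever both arguments lie in $(0,1)$. This is trivial if $x=0$. If $x>0$, then (\ref{eq.conc}) shows that $a_i$ has no atoms, so the interval between the two quantiles has probability exactly $\tanh(\beta x/4)$. By (\ref{eq.conc}) again, it cannot be shorter than $x$.

Take $b=\beta\delta/4$ in (\ref{eq.f}), and set
\[
a^+_i=Q_i(1-W_i),\qquad a^-_i=Q_i\big(\widetilde W^\emptyset_i\big).
\]
Each of the vectors $a^+$ and $a^-$ has the law of $a$. For $i\notin A$,
\[
\widetilde W^\emptyset_i=(1-W_i)+\tanh\big(\beta(\delta_i+J(i,A))/4\big),
\]
so (\ref{eq.quantile}) gives $a^-_i\ge(a^+_i+\delta_i)+J(i,A)$. Applying (\ref{eq.adm}) with $S=A$, for each realisation of $W$, we get
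\[
\Phi_o(a^++\delta)\le\Phi_o(a^-)+\one\{o\in A\}.
\]
Now take expectations.
\end{proof}

\subsection*{A.3\quad A correlation inequality for cascades}

A threshold model is \emph{submodular} if $f_i(S\cup S')+f_i(S\cap S')\le f_i(S)+f_i(S')$ for all $i,S,S'$. The model (\ref{eq.f}) is submodular because $\tanh$ is concave on $[0,\infty)$. The next lemma is due to Mossel and Roch~\cite{MR}. We recall their argument, since we need it with $f_i(\emptyset)>0$ allowed.

\begin{lemma}
\label{lem.MR}
In a submodular threshold model, $\ \Prob(o\in A^{vw}\setminus A^w)\le\Prob(o\in A^v\setminus A)$ for all $o,v,w$.
\end{lemma}

\begin{proof}
For $R=\emptyset$ or $R=\{w\}$, let $Z^R$ be the set $A^{R\cup\{v\}}$ computed from $\widetilde W^R$. The pair $(A^R,Z^R)$ has the law of $(A^R,A^{R\cup\{v\}})$. By (\ref{eq.reflect}), $Z^R$ is the smallest set $S\supset A^R\cup\{v\}$ such that
\begin{equation}
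\label{eq.Z}
1-W_i>f_i(S)-f_i(A^R)\qquad\text{for all } i\notin S .
\end{equation}
Write $Z=Z^\emptyset$. Since $A\subset Z\cap A^w$, every $i\notin Z\cup A^w$ satisfies
\[
1-W_i>f_i(Z)-f_i(A)\ge f_i(Z)-f_i(Z\cap A^w)\ge f_i(Z\cup A^w)-f_i(A^w).
\]
So $S=Z\cup A^w$ satisfies (\ref{eq.Z}) for $R=\{w\}$. Therefore $Z^{\{w\}}\setminus A^w\subset Z\setminus A$.
\end{proof}

Fix an agent $v$. Let $B$ be the final set of the cascade that starts from $\emptyset$ and is never allowed to add $v$. The next lemma says that the extent of this cascade is negatively correlated with the gain from adding $v$ by hand. It is in the spirit of the conditional correlation inequalities for percolation in~\cite{BHK}.

\begin{lemma}
\label{lem.cov}
In a submodular threshold model, let $Y=\one\{o\in A^v\setminus A\}$. Then $\Cov(\varphi(B),Y)\le0$ for every non-decreasing set function $\varphi$.
\end{lemma}

\begin{proof}
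We use induction on $|V|$ and, for given $|V|$, on the number of agents $w\ne v$ with $f_w(\emptyset)>0$. If there are none, then $B=\emptyset$ and the covariance is zero. Otherwise choose such a $w$, and let $\alpha=f_w(\emptyset)$ and $I=\one\{W_w\le\alpha\}$.

Given $I=1$, the agent $w$ belongs to $A$, $A^v$ and $B$. The other agents form a submodular threshold model on $V\setminus\{w\}$, with functions $f_i(\,\cdot\cup\{w\})$. So the conditional covariance is at most zero, by induction if $o\ne w$, and because $Y=0$ if $o=w$. This finishes the proof if $\alpha=1$, so assume $\alpha<1$.

Given $I=0$, the variable $(W_w-\alpha)/(1-\alpha)$ is uniform. We obtain the model $\mathcal M$ in which $f_w$ is replaced by $(f_w-\alpha)/(1-\alpha)$. This model is submodular, and the new function vanishes at $\emptyset$. By induction, this conditional covariance is also at most zero. Hence
\[
\Cov(\varphi(B),Y)\le\alpha(1-\alpha)\,\Delta[\varphi(B)]\,\Delta[Y],
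\qquad\Delta[\,\cdot\,]=\E[\,\cdot\mid I=1]-\E[\,\cdot\mid I=0].
\]
Once $w$ is in the starting set, its function $f_w$ plays no role. So the law of $(A,A^v,B)$ given $I=1$ is that of the same three cascades in $\mathcal M$, with $w$ added to their starting sets. Thus $\Delta[\varphi(B)]\ge0$ by monotonicity, and $\Delta[Y]\le0$ by Lemma~\ref{lem.MR} applied to $\mathcal M$.
\end{proof}

\subsection*{A.4\quad From the cascade to the annealed market}

\begin{lemma}
\label{lem.ising}
On every finite network, $p_o(b)\le m_o(b)$ for all $o$ and all $b\in[0,\infty)^\Omega$.
\end{lemma}

\begin{proof}
As in~\cite{DSS}, we argue by induction on the number of agents, using the fact that freezing one agent removes it and adds to the fields of the others. Let $p_o^v=\Prob(o\in A^v)$, and let $m_o^v$ be the mean of $s_o$ given $s_v=1$. Both equal $1$ if $o=v$. If $o\ne v$, they are the quantities $p_o$ and $m_o$ for the network $\Omega\setminus\{v\}$ with the non-negative fields $b_i+K_{iv}$. So we may assume that
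\begin{equation}
\label{eq.induction}
p_o^v\le m_o^v\qquad\text{for all } o,v \text{ and all } b\ge0,
\end{equation}
which is automatic when $N=1$.

For the Ising model, $\langle s_o(1+s_v)\rangle_b=(1+m_v)\,m_o^v$, and therefore
\begin{equation}
\label{eq.dm}
\frac{\partial m_o}{\partial b_v}=\langle s_os_v\rangle_b-m_om_v=(1+m_v)(m_o^v-m_o).
\end{equation}

We claim that the cascade satisfies the same relation as an inequality. The probability $p_o$ is a polynomial in the numbers $f_i(S)$, so it is smooth on $[0,\infty)^\Omega$. Fix $v$, take $B$ and $Y$ as in Lemma~\ref{lem.cov}, and put
\[
\phi=f_v(B)=\tanh\big(b_v+K(v,B)\big),\qquad D=\one\{o\in A^v\setminus B\}.
\]
The sets $B\subset A^v$ depend on neither $W_v$ nor $b_v$. If $W_v>\phi$ then $B$ is closed and $A=B$. Otherwise $v\in A$ and $A=A^v$. Consequently
\[
p_v=\E\,\phi,\qquad p_o=\Prob(o\in B)+\E[\phi D],\qquad Y=D\,\one\{W_v>\phi\}.
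\]
Now $\partial\phi/\partial b_v=(1+\phi)(1-\phi)$, and $\phi$ is a non-decreasing function of $B$. Lemma~\ref{lem.cov} gives
\begin{equation}
\label{eq.dp}
\frac{\partial p_o}{\partial b_v}=\E\big[(1+\phi)(1-\phi)D\big]=\E\big[(1+\phi)Y\big]\le(1+p_v)(p_o^v-p_o).
\end{equation}

Let $u_o=p_o-m_o$ and $u_o^+=\max(u_o,0)$. Subtract (\ref{eq.dm}) from (\ref{eq.dp}), and use (\ref{eq.induction}) and $0\le p_o^v-p_o\le1$:
\[
\frac{\partial u_o}{\partial b_v}\le u_v\,(p_o^v-p_o)+(1+m_v)(p_o^v-m_o^v-u_o)\le u_v^+-(1+m_v)\,u_o .
\]
For $0\le t\le1$ put $g(t)=\sum_o u_o^+(tb)^2$. This function is continuously differentiable, and since $1+m_v\ge0$,
\[
g'(t)\le2\sum_{o,v}b_v\,u_o^+(tb)\,u_v^+(tb)\le2N\big(\max_vb_v\big)\,g(t).
\]
In zero field the cascade is empty and the magnetisations vanish, so $g(0)=0$. By Gronwall's lemma, $g(1)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.main}]
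The lower bound holds because admissible rules are non-decreasing. The upper bound is the combination of Lemmas~\ref{lem.couple} and~\ref{lem.ising}.
\end{proof}

\subsection*{A.5\quad Distance between the demand curves}

We prove Theorem~\ref{th.cross}. Let $\kappa=\beta J/4$ be the common row sum of the matrix $K=(K_{ik})$, and let $b=\beta(P_n-P)/2$ and $\xi_i=\beta\theta_i/2$. Then $\Prob(\xi_i\le x)=(1+\tanh x)/2$. In spin variables, the ground state $s^*$ is the almost surely unique maximiser of
\[
\mathcal H_b(s)+\xi\cdot s,\qquad\text{where}\quad \mathcal H_b(s)=\tfrac12\,s\cdot Ks+b\sum_is_i .
\]
Put $\mu_o(b)=\E\,s_o^*$, so that
\begin{equation}
\label{eq.diff}
\eta^{\TP}(P)-\eta^{\McF}(P)=\frac1{2N}\sum_o\big(m_o(b)-\mu_o(b)\big).
\end{equation}
Both $m_o$ and $\mu_o$ are odd in $b$. This gives the value $1/2$ at $P_n$, and it lets us assume $b>0$. Lemma~\ref{lem.couple}, applied to the price cut from $2P_n-P$ to $P$, gives
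\begin{equation}
\label{eq.mup}
\mu_o(b)=\tfrac12\big(\mu_o(b)-\mu_o(-b)\big)\le p_o(b).
\end{equation}

\paragraph{Part (a).} Let $B$ be the cascade in which $o$ is never added, and put
\[
\zeta=\tanh K(o,B),\qquad \tau=\tanh b,\qquad \psi(y)=\frac{\tau+y}{1+\tau y}.
\]
Let $b^0$ be the field equal to $0$ at $o$ and to $b$ elsewhere. By the addition formula for $\tanh$,
\[
p_o(b)=\E\,\psi(\zeta),\qquad m_o(b)=\psi\big(m_o(b^0)\big).
\]
By Lemma~\ref{lem.ising}, $\E\,\zeta=p_o(b^0)\le m_o(b^0)$. On $[0,1]$ the function $\psi$ is increasing and $\psi''\le-\tau(1-\tau^2)/4$. Hence
\begin{equation}
\label{eq.gap}
m_o(b)-p_o(b)\ge\psi(\E\,\zeta)-\E\,\psi(\zeta)\ge\tfrac18\,\tau(1-\tau^2)\Var\zeta .
\end{equation}

Let $\tau'=\tanh(b+\kappa)$ and $k\ne o$. If $W_k\le\tau$ then $k\in B$, and if $W_k>\tau'$ then $k\notin B$. Lowering $W_k$ can only enlarge $B$, and $K(o,B)\le\kappa$. So the values of $\E[\zeta\mid W_k]$ on these two ranges differ by at least $K_{ok}/\cosh^2\kappa$. Since the $W_k$ are independent,
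\[
\Var\zeta\ge\sum_{k\ne o}\Var\E[\zeta\mid W_k]\ge\frac{\tau(1-\tau')}{\cosh^4\kappa}\sum_kK_{ok}^2 .
\]
Together with (\ref{eq.diff})--(\ref{eq.gap}), this proves (a) with
\[
c=\frac{\tau^2(1-\tau^2)(1-\tau')}{256\,\cosh^4\kappa}.
\]

\paragraph{Part (b).} Consider
\[
\Gamma(b)=\E\max_s\big[\mathcal H_b(s)+\xi\cdot s\big]-\log\sum_se^{\mathcal H_b(s)} .
\]
This function is Lipschitz, with derivative $\sum_o(\mu_o-m_o)$. As $b\to\infty$, each of its two terms equals $N\kappa/2+Nb+o(1)$, the first by dominated convergence. So $\Gamma(b)\to0$, and (\ref{eq.diff}) and part (a) give
\begin{equation}
\label{eq.area}
\int_\R\big|\eta^{\TP}-\eta^{\McF}\big|\,dP=\frac{2}{\beta N}\int_0^\infty\sum_o(m_o-\mu_o)\,db=\frac{2\,\Gamma(0)}{\beta N}.
\end{equation}
We compare both terms of $\Gamma(0)$ with the mean field value
\[
\gamma=\max_{y\in\R}\Big[\log(2\cosh y)-\frac{y^2}{2\kappa}\Big].
\]

Jensen's inequality, with respect to independent spins in a uniform field $y$, gives
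\[
\frac1N\log\sum_se^{\mathcal H_0(s)}\ge\log(2\cosh y)-y\tanh y+\frac\kappa2\tanh^2y\ge\log(2\cosh y)-\frac{y^2}{2\kappa}.
\]
So the logarithm in $\Gamma(0)$ is at least $N\gamma$.

For the expected maximum we control the error by the Rademacher width of the set of local fields, as Augeri does for the free energy in~\cite{Augeri}. Let $M=(K^2)^{1/2}$. The eigenvalues of $K$ lie in $[-\kappa,\kappa]$, so $K\le M$ and $M^2\le\kappa M$ as quadratic forms. With $y=Ms$,
\[
\mathcal H_0(s)+\xi\cdot s\le(\xi+y)\cdot s-\tfrac12\,s\cdot Ms\le\sum_i\Big(|\xi_i+y_i|-\frac{y_i^2}{2\kappa}\Big).
\]
For a fixed real $x$ we have $\E|\xi_i+x|=\log(2\cosh x)$, since both sides have derivative $\tanh x$ and equal $x+o(1)$ as $x\to\infty$. Writing $\mathcal Y=\{Ms:s\in\{\pm1\}^\Omega\}$, we obtain
\[
\Gamma(0)\le\E\max_{y\in\mathcal Y}\sum_i\big(|\xi_i+y_i|-\E|\xi_i+y_i|\big)
\le2\,\E\max_{y\in\mathcal Y}\sum_ir_i\,|\xi_i+y_i| .
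\]
The second step is the usual symmetrisation, and the $r_i$ are independent uniform signs. The contraction principle \cite[proof of Theorem~4.12]{LT} states that $\E\max_{y}\sum_ir_i\,g_i(y_i)\le\E\max_{y}\sum_ir_iy_i$ for $1$-Lipschitz functions $g_i$ and any finite set of vectors $y$. Applying it for fixed $\xi$, and then the Cauchy--Schwarz inequality, we get
\[
\Gamma(0)\le2\,\E\,\|Mr\|_1\le2\sqrt{N\operatorname{tr}K^2}=\tfrac12\,\beta N\sqrt q .
\]
By (\ref{eq.area}), this proves (b).\qed

\end{document}
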